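# The Complexity of Super-resolution with Binary Priors: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary super-resolution asks which of the $D$ time slots between two samples of a first order autoregressive filter contain a spike. Sarangi, Hattori, Komiyama and Pal reduced this to finding a finite $\beta$-expansion and solved it with a table of $2^D$ entries. They noted that no efficient method is known when the pole satisfies $1/2<\alpha<1$. We show that for almost every $\alpha$ the table can be replaced by a single integer of $O(D\log D)$ bits. The resulting decoder runs in polynomial time and recovers every spike train from samples accurate to $O(D\log D)$ bits, which is optimal up to the logarithm. With $O(D^2)$ bits of accuracy, a suitable integer can also be found in polynomial time. The only obstruction is proximity of $\alpha$ to an algebraic unit of degree below $D$ and Mahler measure at most $\sqrt D$. The exponent $1/2$ is sharp: in every interval of poles, finite $\beta$-expansion is NP-complete even for Mahler measure at least $D^{1/2-\varepsilon}$. Decoding remains hard when the spikes are stably identifiable, and deciding identifiability is coNP-complete. Under the nonuniform exponential time hypothesis, some filters need nearest neighbor decoders of size $2^{D/\operatorname{polylog}D}$.

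**Index Terms.** Binary compressed sensing, super-resolution, spike deconvolution, beta-expansions, Mahler measure, NP-completeness.

## I. Introduction

A sensor that is slower than the events it records sees only their blurred sum. In calcium imaging, a neuron can fire several times during one frame, and each spike leaves an exponentially decaying trace. Sarangi, Hattori, Komiyama and Pal [1] model this by a first order autoregressive (AR(1)) filter with binary input,
$$y[n]=\alpha y[n-1]+x[n],\qquad x[n]\in\{0,1\},\tag{1}$$
whose output is observed once every $D$ steps. They prove that for almost every $\alpha$ the samples determine the spikes, however large $D$ is.

Their decoder searches a sorted table of $2^D$ numbers. A greedy rule makes the table unnecessary for $\alpha\le1/2$, but physical poles are close to $1$. For $1/2<\alpha<1$ they report, citing a communication from Sidorov, that no efficient method is known. In this paper we ask whether the exponential cost is inherent. It is avoidable for almost every filter and, under standard complexity assumptions, essentially unavoidable for some filters in every interval.

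### A. Related Works

Expansions in a non-integer base $\beta=1/\alpha$ go back to Rényi [2]. For an algebraic base with no conjugate on the unit circle, digit strings of equal value can be found by searching a finite graph [3], [4]. These methods give no polynomial bound when the degree of the base grows.

Decoding is a subset sum problem with weights $1,\alpha,\dots,\alpha^{D-1}$. General algorithms take time about $2^{D/2}$ [5], recently improved to $2^{0.49D}$ [6]. For independent random weights, lattice reduction succeeds with $O(D^2)$ bits of accuracy [7], [8], and it was applied to the powers of one number in [9]. Our Theorem 2(ii) belongs to this line of work. It is also classical that a precomputed reduced basis helps to decode a lattice [10]. Here one integer does the work of the whole basis, through a Hankel matrix argument in the spirit of Pisot [11].

The closest vector problem is hard even with preprocessing [12]. Recent papers prove NP-hardness of closest and shortest vector problems for cyclic and ideal lattices [13]–[16], including a version with preprocessing [13]. Those lattices are ideals in a quotient ring. Ours must consist of the low-degree multiples of one irreducible polynomial with a real root in a prescribed interval. To obtain hardness for identifiable filters, we must also exclude every nonzero multiple of degree below $D$ with coefficients in $\{0,\pm1\}$.

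### B. Our Contributions

Our first contribution is a decoder that multiplies the measurement by one stored integer, rounds, and solves a linear system. Theorem 1 gives its noise tolerance for every $\alpha$ in terms of an explicit arithmetic quantity. Theorem 2 shows that the tolerance is $D^{-O(D)}$ for almost every $\alpha$.

Our second contribution is a matching obstruction. Theorem 3 places the boundary between polynomial time and NP-completeness at Mahler measure $D^{1/2}$, up to a factor $D^\varepsilon$. Theorem 4 carries the hardness over to rational poles, to noise far below the minimum distance, and to decoders with unlimited offline computation. To our knowledge, no hardness result for finite $\beta$-expansions was previously known.

## II. Binary Super-resolution as a Finite $\beta$-Expansion

### A. Measurement Model

Throughout, $1/2<\alpha<1$ and $D\ge2$. A polynomial is *binary* if its coefficients lie in $\{0,1\}$, and *ternary* if they lie in $\{0,\pm1\}$. Let $\mathcal B_D$ be the set of binary polynomials of degree less than $D$. We identify polynomials with their coefficient vectors.

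The observations are $y[Dn]+w[n]$, where $w$ is noise. As in [1], subtracting $\alpha^D$ times the previous observation gives
$$c_e=f(\alpha)+e,\qquad f(z)=\sum_{i=0}^{D-1}x[Dn-i]z^i\in\mathcal B_D,\qquad |e|\le2\max_n|w[n]|.\tag{2}$$
The blocks are therefore decoded separately, and we drop the time index.

The minimum distance $\Delta\theta_{\min}(\alpha,D)$ is the least value of $|g(\alpha)|$ over nonzero ternary $g$ of degree less than $D$. The filter is *collision free*, written $\alpha\in\mathcal G_D$, if this distance is positive. The table in [1] solves the nearest neighbor problem
$$\min_{f\in\mathcal B_D}|c_e-f(\alpha)|.\tag{3}$$
The $2^D$ values $f(\alpha)$ lie in $[0,D]$, so $\Delta\theta_{\min}\le D/(2^D-1)$. Every decoder thus needs at least $D-O(\log D)$ bits of accuracy.

Running times count bit operations. Real inputs are read to the precision that is needed.

### B. Role of the Mahler Measure

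The Mahler measure of $P=a\prod_{j=1}^d(z-\theta_j)\in\mathbb C[z]$ is $\mathcal M(P)=|a|\prod_j\max(1,|\theta_j|)$. It is multiplicative and equals the geometric mean of $|P|$ on the unit circle. We use the classical inequalities
$$\mathcal M(P)\le\|P\|_2,\qquad \|P\|_1\le2^d\mathcal M(P),\qquad |\operatorname{disc}P|\le d^d\mathcal M(P)^{2d-2},\tag{4}$$
the last of which is due to Mahler [17]. For algebraic $\alpha$, $\mathcal M(\alpha)$ is the measure of its primitive minimal polynomial.

**Definition 1 (Critical polynomial).** An integer polynomial $P$ is *critical* if $\deg P<D$, its leading and constant coefficients are $\pm1$, and $\mathcal M(P)\le\sqrt D$. The constants $\pm1$ are included. Put
$$\Omega(\alpha,D)=\min\{|P(\alpha)|:P\text{ is critical}\}.$$

Thus $\Omega(\alpha,D)=0$ exactly when $\alpha$ is an algebraic unit of degree less than $D$ with $\mathcal M(\alpha)\le\sqrt D$. Decoding modulo a non-critical polynomial is easy.

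**Lemma 1.** *Let $P,r\in\mathbb Z[z]$ have degree less than $D$. Suppose that $P$ is primitive and not critical, and that $P(0)\ne0$. Then at most one $f\in\mathcal B_D$ satisfies $P\mid f-r$. It can be found, or shown not to exist, in polynomial time.*

*Proof.* By Gauss's lemma, $f=r+Pg$ with $g\in\mathbb Z[z]$ and $\deg g<D-\deg P$. If $|P(0)|\ge2$, then once $g_0,\dots,g_{i-1}$ are known, at most one integer $g_i$ makes $f_i\in\{0,1\}$. If the leading coefficient has modulus at least $2$, we proceed in the same way from the top.

In the remaining case $\mathcal M(P)>\sqrt D$. Let $b_0^*,b_1^*,\dots$ be the Gram–Schmidt vectors of $P,zP,\dots$. Each is $P$ times a monic real polynomial, so $\|b_i^*\|_2\ge\mathcal M(P)>\sqrt D$ by (4). With $o=\frac12\sum_{i<D}z^i$ we have $\|f-o\|_2=\sqrt D/2$. Hence
$$\left|\frac{\langle r+Pg-o,b_i^*\rangle}{\|b_i^*\|_2^2}\right|<\frac12 .$$
The fraction equals $g_i$ plus a quantity determined by $r$ and the $g_j$ with $j>i$. Successive rounding therefore determines $g$. This is Babai's polynomial-time nearest plane algorithm [18]. In every case we finish by checking that $r+Pg$ is binary. ∎

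## III. Efficient Binary Super-resolution Using One Stored Integer

### A. Formulation as an Integer Hankel System

If $t\alpha^i$ is close to an integer for many consecutive $i$, then one noisy measurement yields many exact linear equations.

**Definition 2 (Multiplier).** A positive integer $t$ is a *multiplier* for $(\alpha,D)$ if $t\,\Omega(\alpha,D)\ge2^D$ and there are integers $N_i$ with
$$|t\alpha^i-N_i|\le\frac1{4D},\qquad 0\le i\le2D-2.\tag{5}$$

**Algorithm 1: Spike recovery with a multiplier**

*Input:* $\alpha$, $D$, a multiplier $t$, and the measurement $c_e$.

1. Round $t\alpha^i$ to $N_i$ for $0\le i\le2D-2$. Round $t\alpha^jc_e$ to $Y_j$ for $0\le j<D$.
2. Form $\mathbf H=(N_{i+j})_{0\le i,j<D}$. Find an integer solution $r$ of $\mathbf Hr=Y$ and a rational basis of $\ker\mathbf H$.
3. If $\ker\mathbf H=0$, return $r$.
4. Otherwise write the greatest common divisor of the basis polynomials as $z^kP$, with $P$ primitive and $P(0)\ne0$. Return the polynomial given by Lemma 1 for $P$ and $r$.

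**Theorem 1.** *Suppose that $\Omega(\alpha,D)>0$, and let $t_0\ge2^D/\Omega(\alpha,D)$ be an integer.*

*(i) There is a multiplier $t\le(4D)^{2D}t_0$.*

*(ii) Given $t_0$, a multiplier $t\le2^{D^2}(8D)^{2D}t_0$ can be computed in time $\operatorname{poly}(D,\log t_0)$.*

*(iii) With any multiplier $t$, Algorithm 1 recovers every $f\in\mathcal B_D$ from (2) whenever $|e|\le1/(8t)$. It takes time $\operatorname{poly}(D,\log t)$.*

*Proof.* (i) Apply Dirichlet's theorem to the $2D-2$ numbers $t_0\alpha^i$, $1\le i\le2D-2$. It gives $1\le q\le(4D)^{2D-2}$ such that $t=qt_0$ satisfies (5).

(ii) Given $\nu$ rationals and a rational $\delta\in(0,1)$, the algorithm of [19, (1.39)] finds in polynomial time an integer $1\le q\le2^{\nu(\nu+1)/4}\delta^{-\nu}$ whose product with each of them is within $\delta$ of an integer. Take $\nu=2D-2$ and $\delta=1/(8D)$, so that $q\le q_0:=2^{D^2}(8D)^{2D}$. Apply the algorithm to rationals within $\delta/q_0$ of the numbers $t_0\alpha^i$. Then $t=qt_0$ satisfies (5).

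(iii) By (5),
$$\Big|t\alpha^jc_e-\sum_{i<D}f_iN_{i+j}\Big|\le\frac14+\frac18 .$$
Hence $Y=\mathbf Hf$, even if the products in Step 1 are computed only to within $1/16$. Step 2 takes polynomial time [20] and gives $f-r\in\ker\mathbf H$. This proves the claim when the kernel is zero.

Otherwise $P\mid f-r$, and by Lemma 1 it suffices to show that $P$ is not critical. For $\deg g\le2D-2$ put $\ell(g)=\sum_ig_iN_i$. The kernel basis $p_1,\dots,p_m$ satisfies $\ell(ap_j)=0$ whenever $\deg a<D$. Write $z^kP=\sum_ja_jp_j$ over $\mathbb Q$. We may reduce $a_2,\dots,a_m$ modulo $p_1$ and adjust $a_1$. Comparing degrees then shows that every $a_j$ has degree less than $D$. Therefore $\ell(z^kP)=0$, and (5) gives
$$t\alpha^k|P(\alpha)|\le\|P\|_1/(4D).$$
If $P$ were critical, (4) would give $\|P\|_1\le2^{\deg P}\sqrt D$. Since $\alpha>1/2$ and $k+\deg P<D$, this would imply $t|P(\alpha)|<2^D$, contrary to Definition 2. ∎

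### B. Noise Tolerance for Almost Every Filter

**Theorem 2.** *For every $D\ge2$ there is a set $\mathcal E_D$ of Lebesgue measure at most $D^{-2}$ such that the following hold for $\alpha\in(1/2,1)\setminus\mathcal E_D$.*

*(i) With one stored integer $t\le(3D)^{8D}$, depending only on $\alpha$ and $D$, every block of spikes is recovered in time $\operatorname{poly}(D)$ whenever $\max|w[n]|\le(3D)^{-8D}$.*

*(ii) Without precomputation, every block is recovered in time $\operatorname{poly}(D)$ whenever $\max|w[n]|\le2^{-D^2}(4D)^{-8D}$.*

*Almost every $\alpha$ lies in only finitely many of the sets $\mathcal E_D$.*

*Proof.* See Appendix A. ∎

The theorem is uniform as $\alpha\to1$. If the grid is refined at a fixed frame rate, then $\alpha^D$ ranges over a fixed interval and $\alpha$ over an interval of length of order $1/D$. The set $\mathcal E_D$ occupies a vanishing fraction of it.

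Theorem 1 also applies to specific filters. For rational $\lambda\ne0$, a nonzero integer polynomial of degree at most $D$ and height at most $H$ satisfies $|P(e^{-\lambda})|\ge\exp(-C_\lambda D^2(D+\log H))$ [21]. So for $\alpha=e^{-\lambda}$, decoding takes polynomial time, with no precomputation, from $O(D^3)$ bits.

### C. Trade-off between Memory, Offline Computation and Noise

| Decoder | Offline work | Stored data | Noise tolerated |
|---|---|---|---|
| Table search [1] | exponential | $2^D$ entries | $\Delta\theta_{\min}/4$ |
| Theorem 2(i) | exhaustive search | $O(D\log D)$ bits | $D^{-O(D)}$ |
| Theorem 2(ii) | polynomial | $O(D^2)$ bits | $2^{-O(D^2)}$ |

All three run in polynomial time once the measurement arrives. Our constants are large, so the comparison is asymptotic and does not favor Algorithm 1 for small $D$.

## IV. Computational Limits of Binary Super-resolution

Fix a nonempty open interval $I\subset(1/2,1)$ and $\varepsilon\in(0,1/2)$. Constants may depend on both.

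### A. Noiseless Measurements

The *finite $\beta$-expansion problem* has three inputs: $D$ in unary, an algebraic $\alpha$ given by its minimal polynomial and an isolating interval, and $r\in\mathbb Z[z]$ of degree less than $D$. It asks whether $r(\alpha)=f(\alpha)$ for some $f\in\mathcal B_D$.

**Theorem 3.**

*(i) If $\alpha$ is not an algebraic unit, or if $\mathcal M(\alpha)>D^{1/2}$, then the problem can be decided, and $f$ found, in polynomial time.*

*(ii) The problem is NP-complete, even when restricted to $\alpha\in I$ with $\mathcal M(\alpha)\ge D^{1/2-\varepsilon}$.*

*(iii) Deciding whether $\alpha\in\mathcal G_D$ is coNP-complete, even under the same restriction.*

*Proof.* See Appendix D. ∎

The behavior of $\Delta\theta_{\min}$ for $\alpha>1/2$ was left open in [1]. By (iii), no polynomial-time algorithm approximates it within any multiplicative factor for all algebraic poles, unless P = NP.

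### B. Noisy Measurements and Offline Computation

Every rational $\alpha\in(0,1)$ is collision free, by the rational root theorem. The next result shows that this does not make noisy decoding easy.

We model unlimited offline computation by a Boolean circuit that may depend arbitrarily on $\alpha$ and $D$. A decoder whose running time and stored data are both at most $S$ yields a circuit of size $S^{O(1)}$. The *nonuniform exponential time hypothesis* states that, for some $\delta>0$, 3-SAT on $k$ variables has no circuits of size $O(2^{\delta k})$ (cf. [22]).

**Theorem 4.** *Consider rational $\alpha\in I$ and rational measurements $c_e$, each with $O(D\log D)$ bits.*

*(i) Suppose it is promised that $\Delta\theta_{\min}(\alpha,D)\ge D^{-4D}$ and $|e|\le D^{-9D}$. If a polynomial-time algorithm always recovers $f$ from (2), then NP = RP. If all such filters have decoding circuits of size bounded by one polynomial in $D$, then polynomial-size circuits factor all products of two primes.*

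*(ii) Assume the nonuniform exponential time hypothesis. There is a constant $C$ such that, for infinitely many $D$, some such $\alpha$ admits no circuit of size less than $2^{D/\log^CD}$ that solves (3).*

*Proof.* See Appendix D. ∎

Part (i) indicates that the exceptional set in Theorem 2(i) cannot be removed, even for well separated filters. By part (ii), the exponential size of the table in [1] is optimal in the worst case, up to logarithmic factors in the exponent.

### C. Embedding a Linear System into a Single Pole

A *system* with parameters $n,N,J$ is a $J\times N$ matrix $\mathbf C$ with no zero column, whose entries $C_{jv}$ are $0$ or $\pm z^a$ with $0\le a<n$. An *instance* consists of two things:

- integer polynomials $b_1,\dots,b_J$ of degree at most $2n-2$, with coefficients of modulus at most $N$;
- a set of *pinned* pairs $(v,i)$.

A *solution* is a tuple $u_1,\dots,u_N\in\mathcal B_n$ such that
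$$\sum_vC_{jv}u_v=b_j\ \text{ for all }j,\qquad u_{v,i}=0\ \text{ for all pinned }(v,i).$$
Here $u_{v,i}$ is the coefficient of $z^i$ in $u_v$. For $n=1$, $\mathbf C$ is an ordinary matrix with entries $0,\pm1$.

**Lemma 2 (Embedding).** *From a system one can compute, in time $\operatorname{poly}(n,N,J)$, an integer $D\ge\max(n,2N+2)$ and an irreducible $P\in\mathbb Z[z]$ with a root $\alpha\in I$. The polynomial $P$ has degree less than $D$, leading coefficient $\pm1$, and coefficients of modulus at most $2$. Moreover:*

*(i) From any instance one can compute in polynomial time $r\in\mathbb Z[z]$, of degree less than $D$ and with coefficients of modulus at most $2N+1$. The solutions correspond bijectively to the $f\in\mathcal B_D$ with $f(\alpha)=r(\alpha)$, and the solution is computable from $f$ in polynomial time.*

*(ii) If $n=1$, then $\alpha\in\mathcal G_D$ if and only if $\mathbf C$ has no nonzero ternary null vector.*

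*(iii) We may require either one of $\mathcal M(\alpha)\ge D^{1/2-\varepsilon}$ and $D\le n\operatorname{poly}(N,J,\log 2n)$.*

*Proof.* See Appendix B. ∎

The pole depends only on the system and not on the instance, which is why offline computation does not help. We apply Lemma 2 to two kinds of system.

**Lemma 3.** *From a Boolean circuit $\Phi$ one can compute in polynomial time a system with $n=1$, and from any output string an instance whose solutions correspond to the preimages of that string. The matrix has a nonzero ternary null vector if and only if $\Phi$ is not injective.*

A *positive 1-in-3 formula* is a list of triples of Boolean variables. It is satisfied when each triple contains exactly one true entry.

**Lemma 4.** *For every $k\ge2$ there is one system, with $k\le n=O(k)$ and $N,J=O(\log k)$, that has the following property. Any positive 1-in-3 formula with $k$ triples can be turned in polynomial time into an instance that has a solution if and only if the formula is satisfiable.*

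*Proof of Lemmas 3 and 4.* See Appendix C. ∎

## V. Conclusion

For almost every AR(1) filter, binary constraints can be enforced exactly in polynomial time and memory. The exceptions lie near algebraic units of Mahler measure at most $\sqrt D$, and they include filters for which decoding is NP-hard. Our lower bounds concern worst-case spike trains. We do not know whether polynomial memory suffices for typical poles with $O(D)$ bits of accuracy, or whether a multiplier of $O(D\log D)$ bits can be found in polynomial time.

## Appendix A: Proof of Theorem 2

For $1\le d<D$, let $\mathcal Q_d$ be the set of monic irreducible integer polynomials of degree $d$ and measure at most $\sqrt D$. We first show that $|\mathcal Q_d|\le(2D^3)^d$. Sharper counts of this kind appear in [23].

Let $Q_1\ne Q_2$ lie in $\mathcal Q_d$. The factors in $\operatorname{disc}(Q_1Q_2)=\operatorname{disc}Q_1\cdot\operatorname{disc}Q_2\cdot\operatorname{Res}(Q_1,Q_2)^2$ are nonzero integers. So (4) gives
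$$0<|\operatorname{Res}(Q_1,Q_2)|\le(2dD^2)^d<(2D^3)^d .$$
If $Q_1\equiv Q_2\pmod{2D^3}$, the resultant would be divisible by $(2D^3)^d$. The members of $\mathcal Q_d$ are therefore distinct modulo $2D^3$, which proves the count.

Next let $Q\in\mathcal Q_d$, and let $\theta$ be its root nearest to $\alpha$. By (4),
$$1\le|\operatorname{disc}Q|=|Q'(\theta)|^2\,\big|\operatorname{disc}\big(Q/(z-\theta)\big)\big|\le|Q'(\theta)|^2D^{2d},$$
where the last discriminant is $1$ for $d\le2$. Every other root $\theta'$ satisfies $|\alpha-\theta'|\ge|\theta-\theta'|/2$. Hence
$$|Q(\alpha)|\ge2^{1-d}|\alpha-\theta|\,|Q'(\theta)|\ge(2D)^{-d}|\alpha-\theta|.$$

Let $\mathcal E_D$ be the set of $\alpha$ that lie within $(16D^5)^{-d}$ of a root of some $Q\in\mathcal Q_d$, for some $d<D$. Its measure is at most $\sum_{d\ge1}2d(8D^2)^{-d}\le D^{-2}$. Outside it, $|Q(\alpha)|\ge(32D^6)^{-d}$ for all such $Q$. Up to sign, a critical polynomial is a product of such $Q$. Therefore $\Omega(\alpha,D)\ge(32D^6)^{-D}$.

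Apply Theorem 1 with $t_0=(64D^6)^D$. Its two multipliers satisfy, respectively,
$$16t\le16(2^{10}D^8)^D\le(3D)^{8D},\qquad 16t\le16\cdot2^{D^2}(2^{12}D^8)^D\le2^{D^2}(4D)^{8D}.$$
Together with (2), this proves (i) and (ii). The last assertion follows from the Borel–Cantelli lemma. ∎

## Appendix B: Proof of Lemma 2

The polynomial $P$ will consist of widely spaced pieces $F$. The requirement that $r+Pg$ be binary then splits into a separate test on $g$ for each piece.

**Step 1: Locating the root.** Fix rationals $\alpha_-<\alpha_0<\alpha_+$ in $I$. Let $1=\sum_{i\ge1}d_i\alpha_0^i$, with $d_i\in\{0,1\}$, be the greedy expansion of $1$. The function $R_\infty(z)=1-\sum_id_iz^i$ is strictly decreasing on $(0,1)$ and vanishes at $\alpha_0$. Fix $K\ge1$ such that
$$3\alpha_+^K/(1-\alpha_+)<\min_\pm|R_\infty(\alpha_\pm)|,$$
and let $R$ be the truncation of $R_\infty$ to degree less than $K$. Any polynomial congruent to $R$ modulo $z^K$, with coefficients of modulus at most $2$, changes sign on $[\alpha_-,\alpha_+]$.

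**Step 2: The tests.** Let $V=\{1,\dots,2N\}$, and let $v'=v\pm N\in V$ be the *twin* of $v$. Twins are given the same column of $\mathbf C$ and the same pins.

Choose nonnegative multiples $s_v$ of $K$, for $v\in V$, such that the sum $s_a+s_b+s_c$ determines the multiset $\{a,b,c\}$. This is a standard Sidon condition, and it implies the same property for sums of two terms. A greedy choice must avoid $O(N^5)$ values at each step, so we can take $s:=\max s_v=O(N^5)$. Put
$$S=\{s_v:v\in V\},\qquad \Lambda=4s,\qquad G=(n-1)\Lambda+s+1 .$$
For polynomials $u_v$, $v\in V$, of degree less than $n$, define
$$g_u=\sum_{v\in V}z^{s_v}u_v(z^\Lambda),$$
which has degree less than $G$. The *tests* are the following Laurent polynomials, in this order:
$$R;\qquad 1;\qquad 1;\qquad 1\pm z^a\quad(0<a\le s,\ a\notin S-S);$$
$$Q=2-\sum_{v\in V}z^{s_v-s_{v'}};\qquad F_j=\sum_{v\in V}C_{jv}(z^\Lambda)z^{-s_v}\quad(1\le j\le J).$$

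*Claim.* Regard the $u_{v,i}$ as indeterminates. For each test $F$, every coefficient of $Fg_u$ is $0$ or $\pm u_{v,i}$ for a single pair $(v,i)$, with two exceptions.

- **(E1)** The coefficient of $z^{s_v+i\Lambda}$ in $Qg_u$ is $2u_{v,i}-u_{v',i}$.
- **(E2)** The part of $F_jg_u$ with exponents divisible by $\Lambda$ is $\sum_{v\in V}(C_{jv}u_v)(z^\Lambda)$.

To see this, note that every exponent is a multiple of $\Lambda$ plus a displacement in $[-s,2s]$. Terms with different displacements cannot meet.

- For $R$, the displacements are distinct because the $s_v$ are distinct multiples of $K$.
- For $1\pm z^a$, they are distinct because $a\notin S-S$.
- For $F_j$, the displacements $s_w-s_v$ with $w\ne v$ are distinct and nonzero, and each $C_{jv}$ has at most one term. The pairs with $w=v$ give (E2).
- For $Q$, the sum contributes displacements $s_w+s_v-s_{v'}$. Such a displacement lies in $S$ only if $w=v'$, which gives (E1). If $w\ne v'$ and another pair $(a,b)$ has the same displacement $s_a+s_b-s_{b'}$, then $\{w,v,b'\}=\{a,b,v'\}$ as multisets. This forces $b'=v'$, and then $(a,b)=(w,v)$.

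This proves the claim.

Given an instance, we attach an *offset* $r_F$ to each test. It has coefficient $1$ wherever the coefficient of $Fg_u$ has the form $-u_{v,i}$, and $0$ elsewhere, with two changes. For $F_j$ we add $-2b_j(z^\Lambda)$. For the second test $1$, we put a $1$ at every exponent in $[0,G)$ except the positions $s_v+i\Lambda$ of unpinned pairs. An integer polynomial $g$ of degree less than $G$ *passes* the test if $r_F+Fg$ is binary.

We check that $g$ passes all tests if and only if $g=g_u$ for a solution $u$, extended by $u_{v'}=u_v$. The "if" direction follows from the claim. Conversely, the two tests $1$ force $g=g_u$ with binary $u_v$ that respect the pins. By (E1), $2u_{v,i}-u_{v',i}\in\{0,1\}$, so twins are equal. By (E2), $2\big(\sum_{v\le N}C_{jv}u_v-b_j\big)$ is then binary, and hence zero.

A test can be used with either sign. Let $\chi$ have coefficient $1$ at exactly those exponents that occur in $r_F$ or can occur in $Fg$ with $\deg g<G$. Then $-F$ with offset $\chi-r_F$ is passed by the same polynomials $g$. With either sign, all exponents involved lie in $[-s,2n\Lambda)$.

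**Step 3: Ternary outputs.** Let $n=1$. Suppose that $g\ne0$ is an integer polynomial of degree less than $G=s+1$, and that $Fg$ is ternary for every test $F$. We show that $\mathbf C$ has a nonzero ternary null vector.

The test $1$ shows that $g$ is ternary. If $g_i$ and $g_{i+a}$ are both nonzero, then one of $g_{i+a}\pm g_i$ has modulus $2$. The tests $1\pm z^a$ therefore force all differences within the support of $g$ to lie in $S-S$.

Fix a support point $i_0$. Every other support point is $i_0+s_a-s_b$ for a unique pair $(a,b)$ with $a\ne b$. For two such pairs $(a,b)$ and $(c,d)$, the difference of the corresponding points is some $s_p-s_q$. Thus $\{a,d,q\}=\{b,c,p\}$ as multisets. If $a\ne c$ and $b\ne d$, the left side has at least two members outside $\{b,c\}$ and the right side at most one, which is impossible.

Any two pairs therefore share their first or their second entry. It follows that all pairs share the first entry or all share the second. Hence, for one choice of sign and some integer $k$,
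$$g=z^k\sum_{v\in V}\delta_vz^{\pm s_v},\qquad\delta_v\in\{0,\pm1\}.$$
Since $Q(1/z)=Q(z)$, (E1) gives $|2\delta_v-\delta_{v'}|\le1$ for all $v$ in both cases. Thus $\delta_v=\delta_{v'}$.

Suppose that the sign is minus. Choose $v$ with $\delta_v\ne0$ and $j$ with $C_{jv}\ne0$. The coefficient of $z^{k-s_v-s_{v'}}$ in $F_jg$ is $2C_{jv}\delta_v=\pm2$, a contradiction. So the sign is plus. The coefficient of $z^k$ in $F_jg$ is then $2\sum_{v\le N}C_{jv}\delta_v$, which must vanish for every $j$. Hence $(\delta_1,\dots,\delta_N)$ is the required null vector.

**Step 4: Assembling $P$.** By [24], there is $c>0$ such that for every $d\ge2$ some polynomial of degree $d$ with coefficients $\pm1$ has modulus at least $c\sqrt d$ on the unit circle. Put $\gamma=(1-\varepsilon)/2$. We can thus fix a power of two $m_0\ge4$ and such a polynomial $W$ of degree $m_0-1$, with $W(0)=1$ and $|W|\ge m_0^\gamma$ on the circle.

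For powers $m$ of $m_0$, define $T_1=1$ and $T_{m_0m}(z)=T_m(z)W(z^m)$. Then $T_m$ has degree $m-1$, all its coefficients are $\pm1$, $T_m(0)=1$, and $|T_m|\ge m^\gamma$ on the circle.

Let $F^{(0)},\dots,F^{(\kappa-1)}$ be the tests and put $L_0=3n\Lambda$. Define
$$U_0=\sum_{k<\kappa}z^{kL_0}F^{(k)},\qquad U=U_0+z^{\kappa L_0}T_{m'}(z^{L_0}),$$
where $m'$ is the least power of $m_0$ with $(m')^\gamma\ge\|U_0\|_1+3$. Then $|U|\ge3$ on the circle. Let $L$ be the least power of two with $L\ge(\kappa+m')L_0$. Since $\kappa$ and $\|U_0\|_1$ are polynomial in $N$ and $J$, we have $L\le n\operatorname{poly}(N,J)$.

Let $m\ge c_1\log^4L$ be a power of $m_0$, where $c_1\ge m_0^2$ is a large constant. Set
$$P=U(z)T_m(z^L)-2z^{L_0},\qquad D=\deg P+G.\tag{6}$$
Then $\max(n,2N+2)\le L_0\le D\le mL$.

The term $-2z^{L_0}$ reverses the sign of one copy of the test $F^{(1)}=1$. We regard the monomials of $T_{m'}$ as further signed copies of that test. Then $P$ is a sum of signed, shifted tests. Every test occurs, and the shifts are at least $L_0$ apart. The first piece is $R$ and the last is $\pm1$. By Step 1, $P$ has a root $\alpha\in I$. On the unit circle,
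$$|P|\ge3m^\gamma-2\ge m^\gamma.\tag{7}$$

**Step 5: Irreducibility.** We combine an Eisenstein-type argument with a height argument of the kind used for lacunary polynomials [25].

Since $m$ and $L$ are powers of two,
$$P\equiv U\cdot(z+1)^{(m-1)L}\pmod 2 .$$
Also $W(1)$ is even and $m\ge m_0^2$, so $4\mid T_m(1)$ and $P(1)\equiv2\pmod4$. Suppose that $P=P_1P_2$ with nonconstant integer factors. Both have leading coefficient $\pm1$. One of them, say $P_2$, takes an odd value at $1$. Modulo $2$ it is coprime to $z+1$, so it divides $U$. Hence $\deg P_2<L$.

Let $\zeta$ be a root of $P_2$, and put $\xi=\zeta^L$. Since $P(0)=1$, $\zeta$ is nonzero, and by (7) it is not a root of unity. Let $h$ denote the absolute logarithmic height. Dobrowolski's theorem [26] implies that $\deg(\zeta)h(\zeta)\ge c_2/\log^3L$ for such a number of degree less than $L$, with an absolute constant $c_2>0$. Therefore
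$$h(\xi)=Lh(\zeta)\ge c_2/\log^3L.\tag{8}$$

We use three standard facts about heights of algebraic numbers [27]:

- $h(\eta/\eta')\le h(\eta)+h(\eta')$.
- $h(A(\eta)/B(\eta))\le dh(\eta)+\log\max(\|A\|_1,\|B\|_1)$ for integer polynomials $A,B$ of degree at most $d$ with $B(\eta)\ne0$.
- $h(W(\eta))\ge(m_0-1)h(\eta)-c_W$, where $c_W$ depends only on $W$.

By (6), $T_m(\xi)=2\zeta^{L_0}/U(\zeta)\ne0$. Since $\|U\|_1\le2L$, this number has height at most $h(\xi)+\log2L$. Taking heights in $W(\xi^{m/m_0})=T_m(\xi)/T_{m/m_0}(\xi)$ gives
$$(m_0-1)\frac m{m_0}h(\xi)-c_W\le h(\xi)+\log2L+\frac m{m_0}h(\xi)+\log m .$$
As $m\ge m_0\ge4$, it follows that $\frac m4h(\xi)\le c_W+\log(2Lm)$.

Now $\log L\le(m/c_1)^{1/4}$. By (8), the left side is at least $\frac14c_2c_1^{3/4}m^{1/4}$. The right side is $O(m^{1/4})$, with a constant independent of $c_1$. This is a contradiction when $c_1$ is large, so $P$ is irreducible.

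**Step 6: Conclusion.** Let $r$ be the sum of the offsets of the signed tests in $P$, each shifted to the position of its test. Its coefficients have modulus at most $2N+1$. It has no negative exponents, because the first piece is $R$. It has degree less than $D$, because the last piece is $\pm1$.

By irreducibility, the integer polynomials $f$ of degree less than $D$ with $f(\alpha)=r(\alpha)$ are exactly $r+Pg$, with $g\in\mathbb Z[z]$ of degree less than $G$. Different pieces occupy disjoint ranges of exponents, since $L_0>s+2n\Lambda$. So $f$ is binary if and only if $g$ passes every test. Step 2 now gives (i), and the solution is read from $g=(f-r)/P$.

Let $n=1$. If $\alpha\notin\mathcal G_D$, then some $Pg\ne0$ with $\deg g<G$ is ternary, and Step 3 gives a null vector. Conversely, a nonzero ternary null vector is the difference of two solutions of one instance with no pins, so (i) gives a collision. This proves (ii).

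Taking the least permitted $m$ gives $D\le n\operatorname{poly}(N,J,\log2n)$. Taking instead the least permitted $m\ge L^{1/\varepsilon}$ keeps $D$ polynomial and gives $D\le m^{1+\varepsilon}$. Then (7) yields
$$\mathcal M(\alpha)\ge m^\gamma\ge D^{\gamma/(1+\varepsilon)}\ge D^{1/2-\varepsilon}.$$
This proves (iii). ∎

## Appendix C: Proof of Lemma 3 and Lemma 4

*Proof of Lemma 3.* Assume that $\Phi$ uses AND and NOT gates. Take a variable $a_i$ for each wire and an auxiliary variable for each AND gate. Give each of these a complementary variable $a_{\bar i}$, and add one more variable $a_0$. Let $\Sigma$ consist of the following homogeneous equations:

- $a_i+a_{\bar i}=a_0$ for each complementary pair;
- $a_p+a_q=a_0$ for a NOT gate with input $p$ and output $q$;
- $a_p+a_q=a_l+2a_k$ for an AND gate with inputs $p,q$, output $k$ and auxiliary variable $l$.

A ternary solution of $\Sigma$ with $a_0=1$ is binary, by the first equations. Such solutions are therefore exactly the records of computations of $\Phi$, one for each input.

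As in the linearization of Sherali and Adams [28], add variables $\pi_{ij}$ that stand for the products $a_ia_j$, together with auxiliary variables $\sigma_{ij}$. The full system requires that $a$ solve $\Sigma$, that $a_0=1$, that the output wires carry the given string, and that for all $i,j$,
$$a_i+a_j=\sigma_{ij}+2\pi_{ij},\tag{9}$$
$$\pi_{ij}=\pi_{ji},\qquad\pi_{i0}=\pi_{ii}=a_i,\qquad(\pi_{ij})_j\text{ solves }\Sigma.\tag{10}$$
For binary variables, (9) determines $\sigma_{ij}$ and forces $\pi_{ij}=a_ia_j$. Then (10) holds automatically. So binary solutions correspond to preimages. In particular, two inputs with the same output give a nonzero ternary null vector.

Conversely, take a nonzero ternary null vector. In it, $a_0$ and the output variables vanish. If all $a_i$ vanished, (9) would force every variable to vanish. So $a_i=1$ and $a_{\bar i}=-1$ for some complementary pair, suitably ordered. By (10), the rows $X=(\pi_{ij})_j$ and $X'=-(\pi_{\bar ij})_j$ are ternary solutions of $\Sigma$ with $X_0=X'_0=1$. They are therefore computations. They are different, since $X_i=1$ and $X'_{\bar i}=1$. For every output wire $j$,
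$$X_j-X'_j=\pi_{ji}+\pi_{j\bar i}=\pi_{j0}=a_j=0 .$$
Hence $\Phi$ is not injective.

Finally, give each variable a duplicate, add an equation making the two equal, and write twice a variable as the sum of its two copies. This preserves binary solutions and ternary null vectors. The resulting matrix has entries $0,\pm1$ and no zero column. ∎

*Proof of Lemma 4.* Let $n_0$ be the least power of two with $n_0\ge3k$, and let $n=2n_0$. The Beneš network [29] provides $l=O(\log k)$ shifts $a_1,\dots,a_l<n_0$ with the following property. Every permutation of $\{0,\dots,n_0-1\}$ is a composition of $l$ permutations, computable in polynomial time, of which the $j$th moves each index by $0$ or $\pm a_j$.

Use unknowns $u_0,\dots,u_l$, called layers, and pin their coefficients of index at least $n_0$. Keep three copies of each layer, tied together by equations, so that a layer may occur up to three times in one equation.

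For layers $u,\tilde u$ and $0\le a<n_0$, consider the equation
$$z^au-\tilde u+p-p'=0$$
with new unknowns $p,p'$. Pinning $p_i$ and $p'_i$ imposes $\tilde u_i=u_{i-a}$, and leaving them free imposes nothing. Install such switchable equations between $u_{j-1}$ and $u_j$ for the shifts $0$ and $\pm a_j$, exchanging the two layers for the negative shift. Install one between $u_0$ and itself with shift $1$. Finally add
$$(1+z+z^2)u_l-p-p'-p''=\sum_{i<k}z^{3i+2},$$
with three new unknowns pinned exactly at the exponents on the right. This says that each of the first $k$ consecutive triples of $u_l$ contains exactly one $1$. The matrix depends only on $k$ and has $O(\log k)$ rows and columns.

Given a formula, list its $3k$ variable occurrences in $u_0$, sorted by variable. Switch on the equalities between adjacent occurrences of the same variable. Then switch on the equalities that route each occurrence to its place among the triples of $u_l$. The instance has a solution exactly when the formula is satisfiable. ∎

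## Appendix D: Proof of Theorem 3 and Theorem 4

*Proof of Theorem 3.* For (i), if $\deg\alpha\ge D$ then $f=r$ is the only candidate. Otherwise apply Lemma 1 to the minimal polynomial.

An expansion or a collision can be verified by polynomial division, which gives membership in NP and coNP. For hardness, use Lemma 3 and the first option in Lemma 2(iii). Let $\varphi$ be a Boolean formula. For (ii), take $\Phi=\varphi$ with output $1$. For (iii), take $\Phi(v,b)=(v,\,b\wedge\neg\varphi(v))$, which is injective exactly when $\varphi$ is unsatisfiable. ∎

*Proof of Theorem 4.* Let $P,\alpha,D,r$ come from Lemma 2. Suppose that $q\in\mathbb Z[z]$ has degree less than $D$, $\|q\|_1\le D^2$ and $q(\alpha)\ne0$. The product of $q(\theta)$ over the roots $\theta$ of $P$ is a nonzero integer. Each factor has modulus at most $D^2\max(1,|\theta|)^D$, and $\mathcal M(P)\le2\sqrt D\le D$. This gives Liouville's bound
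$$|q(\alpha)|\ge D^{-3D}.\tag{11}$$
It applies to ternary $q$, and to $q=f-r$ with $f\in\mathcal B_D$.

Compute rationals $\tilde\alpha\in I$ and $c_e$ within $D^{-10D}$ of $\alpha$ and $r(\alpha)$, respectively. They have $O(D\log D)$ bits, and $\tilde\alpha$ depends only on the system. A ternary polynomial of degree less than $D$ has derivative at most $D^2$ in modulus on $[0,1]$. For $f\in\mathcal B_D$, (11) therefore gives
$$|c_e-f(\tilde\alpha)|\le D^{-9D}\ \text{ if }f(\alpha)=r(\alpha),\qquad |c_e-f(\tilde\alpha)|\ge D^{-4D}\ \text{ otherwise}.\tag{12}$$
In the same way, $\alpha\in\mathcal G_D$ implies $\Delta\theta_{\min}(\tilde\alpha,D)\ge D^{-4D}$.

(i) Let $\Phi$ be an injective circuit. By Lemmas 2 and 3, every string in its image yields a measurement that satisfies the promise, and decoding that measurement reveals the preimage. The pole $\tilde\alpha$ depends only on $\Phi$.

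If $\varphi$ has at most one satisfying assignment, define $\Phi(v)=(0,\mathbf 0)$ when $\varphi(v)$ holds, and $\Phi(v)=(1,v)$ otherwise. This map is injective. Run the decoder for the string $(0,\mathbf 0)$, stop it after its polynomial time bound, and check its answer. This decides whether $\varphi$ is satisfiable. By the Valiant–Vazirani theorem [30], a polynomial-time algorithm for such formulas implies NP = RP.

For factoring, define $\Phi(p,q)=(0,pq)$ if $p\le q$ are primes, and $\Phi(p,q)=(1,p,q)$ otherwise. This map is injective and has polynomial-size circuits. A single decoding circuit thus factors all products of two primes of a given length.

(ii) By the sparsification lemma [22], the hypothesis excludes circuits of size $2^{o(k)}$ for 3-SAT with $k$ clauses. The standard clause-by-clause reduction [31] has linear size, so the same holds for positive 1-in-3 formulas with $k$ triples.

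Apply Lemma 4 and the second option in Lemma 2(iii). For a suitable constant $C$ and all large $k$, we obtain one pole $\tilde\alpha$ with $k\le D\le k\log^{C-1}k$. By (12), solving (3) for this pole decides every formula with $k$ triples. Circuits of size less than $2^{D/\log^CD}\le2^{k/\log k}$ for all large $k$ would contradict the hypothesis. ∎

## References

[1] P. Sarangi, R. Hattori, T. Komiyama and P. Pal, "Super-resolution with binary priors: Theory and algorithms," arXiv:2301.01724, 2023.

[2] A. Rényi, "Representations for real numbers and their ergodic properties," *Acta Math. Acad. Sci. Hungar.*, vol. 8, 1957.

[3] C. Frougny, "Representations of numbers and finite automata," *Math. Systems Theory*, vol. 25, 1992.

[4] P. Drungilas, J. Jankauskas and J. Šiurys, "On Littlewood and Newman multiples of Borwein polynomials," arXiv:1609.07295, 2016.

[5] E. Horowitz and S. Sahni, "Computing partitions with applications to the knapsack problem," *J. ACM*, vol. 21, 1974.

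[6] OpenAI, "Subset Sum in time $O(2^{0.49n})$," preprint, github.com/openai/math, 2026.

[7] J. C. Lagarias and A. M. Odlyzko, "Solving low-density subset sum problems," *J. ACM*, vol. 32, 1985.

[8] D. Gamarnik, E. C. Kızıldağ and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] R. Kannan, A. K. Lenstra and L. Lovász, "Polynomial factorization and nonrandomness of bits of algebraic and some transcendental numbers," *Math. Comp.*, vol. 50, 1988.

[10] J. C. Lagarias, H. W. Lenstra and C. P. Schnorr, "Korkin–Zolotarev bases and successive minima of a lattice and its reciprocal lattice," *Combinatorica*, vol. 10, 1990.

[11] C. Pisot, "La répartition modulo 1 et les nombres algébriques," *Ann. Scuola Norm. Sup. Pisa*, vol. 7, 1938.

[12] D. Micciancio, "The hardness of the closest vector problem with preprocessing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

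[13] J. Liu, Y. Feng and Y. Pan, "CVP is NP-complete for principal cyclotomic ideals," arXiv:2608.23828, 2026.

[14] Y. Feng, J. Liu, H. Luo and Y. Pan, "$\mathsf{SVP}_\infty$ is NP-hard for power-of-two cyclotomic ideals," arXiv:2611.14334, 2026.

[15] D. Wan, "Euclidean SVP is NP-hard for cyclic lattices," arXiv:2609.16711, 2026.

[16] D. E. Martin, "NP-hardness of ideal lattice problems," arXiv:2609.15813, 2026.

[17] K. Mahler, "An inequality for the discriminant of a polynomial," *Michigan Math. J.*, vol. 11, 1964.

[18] L. Babai, "On Lovász' lattice reduction and the nearest lattice point problem," *Combinatorica*, vol. 6, 1986.

[19] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[20] R. Kannan and A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix," *SIAM J. Comput.*, vol. 8, 1979.

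[21] P. L. Cijsouw, "Transcendence measures of exponentials and logarithms of algebraic numbers," *Compositio Math.*, vol. 28, 1974.

[22] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. System Sci.*, vol. 63, 2001.

[23] A. Dubickas and S. V. Konyagin, "On the number of polynomials of bounded measure," *Acta Arith.*, vol. 86, 1998.

[24] P. Balister, B. Bollobás, R. Morris, J. Sahasrabudhe and M. Tiba, "Flat Littlewood polynomials exist," *Ann. of Math.*, vol. 192, 2020.

[25] H. W. Lenstra, "Finding small degree factors of lacunary polynomials," in *Number Theory in Progress*, de Gruyter, 1999.

[26] E. Dobrowolski, "On a question of Lehmer and the number of irreducible factors of a polynomial," *Acta Arith.*, vol. 34, 1979.

[27] M. Hindry and J. H. Silverman, *Diophantine Geometry: An Introduction*, Springer, 2000, Part B.

[28] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

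[29] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[30] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[31] T. J. Schaefer, "The complexity of satisfiability problems," in *Proc. 10th ACM STOC*, 1978.
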